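# Short Proofs of the Extremal Large Deviations Bounds for Controlled I.I.D. Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A controller samples sequentially from finitely many i.i.d. sources in $\mathbb{R}^d$, choosing each source in the light of past observations. Shimkin (1993) extended Cramér's theorem to this model, with an upper bound for arbitrary sets and a lower bound for convex sets, both uniform over sampling policies. We give short, self-contained proofs of both bounds at full strength. The upper bound follows from one finite covering, without a minimax theorem. The lower bound follows by iterating a one-step inequality for an explicit function, without a change of measure, a law of large numbers or a regularization of the sources. Cramér's theorem is not used, and is recovered as a special case.

## 1 Introduction

Cramér's theorem describes how fast the probability $P\{\overline X_n\in\Gamma\}$ decays when $\overline X_n$ is the mean of $n$ i.i.d. random vectors; see Dembo and Zeitouni [5]. Shimkin [7] studied the *controlled* version, in which the law of each sample is selected from a finite list by a controller who remembers the past. His main result has two parts, Theorems 4.1 and 5.1 of [7]. The first says that the Cramér upper bound, taken uniformly over stationary policies, remains valid over all policies. The second says the same of the lower bound when $\Gamma$ is convex. We reprove both parts, under the same numbers.

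The upper bound is proved in [7] by combining a dynamic programming estimate, a theorem of de Acosta [4] for compact sets, a minimax theorem, and exponential tightness, which is deduced from a separate scalar result. Here we consider the sample mean together with the frequencies of the actions. The required rate then appears with its infimum and supremum already in the right order. One finite covering and Markov's inequality give the bound, whether or not $\Gamma$ is bounded.

The larger saving is in the lower bound. The proof in [7] tilts each source to a prescribed mean, changes the measure of the controlled process, and proves two weak laws of large numbers uniformly over policies. Since the tilts need not exist, it ends with a Gaussian regularization, for which the reader is referred to [5]. We replace all these steps by one observation. For large $b$, the function $\exp(-a\sqrt{b^2+\|s\|^2})$ is close, near each point, to the exponential of an affine function. The definition of the Legendre transform bounds the expectation of *every* such exponential from below.

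Among related works, Chen, Feng and Zhang [3] treat the maximal probabilities for two scalar sources, under an ordering condition on their moment generating functions. Wang, Tzeng and Proutiere [9] obtain upper bounds for adaptive bandit algorithms by following sample means and action frequencies jointly, as we do in Section 4. For a single source, proofs of the lower bound without tilting are known. Cerf and Petit [2] give a short one on the line, using subadditivity, truncation and convex duality. Closest in spirit to Section 5 is the nonlinear semigroup method of Feng and Kurtz [6] and of Blessing and Kupper [1]. There the logarithmic moment generating function arises from a first-order expansion of a test function, and limits are identified through comparison principles. We borrow the expansion, but need only one test function and no limiting semigroup. From [7] we keep the choice of one target point per source and the way convexity is used. We are not aware of an earlier appearance of the resulting argument.

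As for notation, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm, and $e_1,\dots,e_d$ is the standard basis. The set $\Gamma\subset\mathbb{R}^d$ is always Borel, with interior $\Gamma^o$ and closure $\overline\Gamma$. We put $\inf\emptyset=+\infty$ and $\log0=-\infty$.

## 2 The Controlled Model

The model is that of [7]. Each action $u$ in a finite set $\mathcal U$ has a probability law $P_u$ on $\mathbb{R}^d$. Write $\Delta(\mathcal U)$ for the simplex of probability vectors on $\mathcal U$, and identify its vertices with the actions.

A *policy* $\pi$ draws the action $u_k$ from a distribution that depends measurably on the history $h_k=(u_1,X_1,\dots,u_{k-1},X_{k-1})$. The sample $X_k$ is then drawn from $P_{u_k}$. Denote the set of policies by $\Pi$, the induced probability and expectation by $\mathbb{P}^\pi$ and $E^\pi$, and the sample mean by $\overline X_n=n^{-1}\sum_{k=1}^nX_k$. The only property of the process that we use is

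$$
\mathbb{P}^\pi\{X_k\in\cdot\mid h_k,u_k\}=P_{u_k}(\cdot).\tag{2.1}
$$

The *stationary* policy $q\in\Delta(\mathcal U)$ draws every action independently from $q$. Its samples are i.i.d. with law $P_q=\sum_uq_uP_u$. Let $X$ have this law under the expectation $E_q$, and set

$$
\Lambda_q(\lambda)=\log E_q\,e^{\langle\lambda,X\rangle},\qquad
\Lambda_q^*(x)=\sup_{\lambda\in\mathbb{R}^d}\{\langle\lambda,x\rangle-\Lambda_q(\lambda)\}.
$$

Taking $\lambda=0$ shows that $\Lambda_q^*\ge0$. At the vertices we write $E_u$, $\Lambda_u$ and $\Lambda_u^*$. We adopt the standing hypothesis of [7].

**Assumption A.** $\Lambda_u(\lambda)<\infty$ for all $u\in\mathcal U$ and $\lambda\in\mathbb{R}^d$.

## 3 Preliminaries

Three immediate consequences of the definitions will be needed. First, $\Lambda_q(\lambda)=\log\sum_uq_ue^{\Lambda_u(\lambda)}$ is continuous in $q$, and concavity of the logarithm gives

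$$
\Lambda_q(\lambda)\ge\sum_uq_u\Lambda_u(\lambda).\tag{3.1}
$$

Second, the definition of $\Lambda_u^*$ gives

$$
E_u\,e^{\langle\lambda,X-y\rangle}\ge e^{-\Lambda_u^*(y)}\qquad\text{for all }\lambda,y\in\mathbb{R}^d.\tag{3.2}
$$

Third, for $t\ge0$ we have $e^{t\|x\|}\le\sum_i(e^{t\sqrt d\,x_i}+e^{-t\sqrt d\,x_i})$. Hence Assumption A makes every exponential moment of $\|X\|$ finite, and so

$$
E_u\big(\|X-y\|^2e^{a\|X-y\|}\big)<\infty\qquad\text{for all }a>0,\ y\in\mathbb{R}^d.\tag{3.3}
$$

## 4 Extremal Large Deviations – The Upper Bound

We begin with the slowest decay that a policy can produce.

**Theorem 4.1** *For every Borel set $\Gamma\subset\mathbb{R}^d$,*

$$
\limsup_{n\to\infty}\,\sup_{\pi\in\Pi}\frac1n\log\mathbb{P}^\pi\{\overline X_n\in\Gamma\}
\le-\inf_{q\in\Delta(\mathcal U)}\inf_{x\in\overline\Gamma}\Lambda_q^*(x).
$$

**Proof:** Fix a real number $c$ below the double infimum. Put $g_\lambda(x,q)=\langle\lambda,x\rangle-\Lambda_q(\lambda)$, and let $Q_n\in\Delta(\mathcal U)$ be the vector of relative frequencies of $u_1,\dots,u_n$. By (3.1), followed by successive conditioning with (2.1),

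$$
E^\pi e^{\,n g_\lambda(\overline X_n,Q_n)}
\le E^\pi\prod_{k=1}^n e^{\langle\lambda,X_k\rangle-\Lambda_{u_k}(\lambda)}=1.\tag{4.1}
$$

Consider the closed sets

$$
K_\lambda=\{(x,q)\in\overline\Gamma\times\Delta(\mathcal U):\ g_\lambda(x,q)\le c\},\qquad\lambda\in\mathbb{R}^d.
$$

They have no common point, because $\sup_\lambda g_\lambda(x,q)=\Lambda_q^*(x)>c$ on $\overline\Gamma\times\Delta(\mathcal U)$. The intersection of the $2d$ sets $K_{\pm e_i}$ is compact, because $\pm x_i\le c+\max_u\Lambda_u(\pm e_i)$ on it. Hence $\bigcap_{\lambda\in F}K_\lambda=\emptyset$ for some finite set $F$, which depends on neither $n$ nor $\pi$.

Thus $\overline X_n\in\Gamma$ forces $g_\lambda(\overline X_n,Q_n)>c$ for some $\lambda\in F$. By (4.1) and Markov's inequality,

$$
\mathbb{P}^\pi\{\overline X_n\in\Gamma\}\le|F|\,e^{-nc}\qquad\text{for all }n,\pi.\tag{4.2}
$$

Take logarithms, divide by $n$, let $n\to\infty$, and then let $c$ increase to the double infimum. $\square$

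**Remarks:**

1. The product in (4.1) is the classical exponential martingale, which goes back to Wald [8]. Finite coverings are also the usual route to the upper bound for compact sets [4], [5]. Including the directions $\pm e_i$ in the covering does the work of exponential tightness.

2. Bounding each $\Lambda_{u_k}$ by $\max_u\Lambda_u$, as in [7], leads to the rate $\sup_\lambda\min_qg_\lambda(x,q)$, and the two operations must then be exchanged. Keeping $Q_n$ allows $\lambda$ to depend on $q$, so there is nothing to exchange.

## 5 Extremal Large Deviations – The Lower Bound

We turn to the fastest decay. Convexity cannot be omitted from the next statement, as Example 5.1 of [7] shows.

**Theorem 5.1** *For every convex Borel set $\Gamma\subset\mathbb{R}^d$,*

$$
\liminf_{n\to\infty}\,\inf_{\pi\in\Pi}\frac1n\log\mathbb{P}^\pi\{\overline X_n\in\Gamma\}
\ge-\max_{q\in\Delta(\mathcal U)}\inf_{x\in\Gamma^o}\Lambda_q^*(x)
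=-\max_{u\in\mathcal U}\inf_{x\in\Gamma^o}\Lambda_u^*(x).
$$

**Proof:** Let $J=\max_u\inf_{\Gamma^o}\Lambda_u^*\ge0$. Both assertions are trivial if $J=\infty$. Otherwise fix $c>J$, and choose points $y_u\in\Gamma^o$ with $\Lambda_u^*(y_u)<c$.

For any $q$, the point $\sum_uq_uy_u$ lies in the convex set $\Gamma^o$, and (3.1) gives

$$
\Lambda_q^*\Big(\sum_uq_uy_u\Big)\le\sum_uq_u\Lambda_u^*(y_u)<c.
$$

Since $c>J$ is arbitrary, $\inf_{\Gamma^o}\Lambda_q^*\le J$, with equality at some vertex. This proves the equality in the theorem.

For the bound, choose $\delta>0$ so that $\Gamma$ contains the open ball of radius $\delta$ about each $y_u$. Put $a=2c/\delta$ and

$$
f(s)=\exp\big(-a\sqrt{b^2+\|s\|^2}\,\big).
$$

We claim that, for $b>0$ large enough,

$$
E_u\,f(s+X-y_u)\ge e^{-c}f(s)\qquad\text{for all }s\in\mathbb{R}^d,\ u\in\mathcal U.\tag{5.1}
$$

Given $s$, let $r=\sqrt{b^2+\|s\|^2}$ and $\lambda=-as/r$, so that $r\ge b$ and $\|\lambda\|\le a$. The square root lies below its tangent at $r^2$, so for every $z\in\mathbb{R}^d$,

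$$
\sqrt{b^2+\|s+z\|^2}\le r+\frac{2\langle s,z\rangle+\|z\|^2}{2r}.
$$

Together with $e^{-t}\ge1-t$, this yields

$$
\frac{f(s+z)}{f(s)}\ \ge\ e^{\langle\lambda,z\rangle-a\|z\|^2/(2b)}\ \ge\ e^{\langle\lambda,z\rangle}-\frac a{2b}\|z\|^2e^{a\|z\|}.\tag{5.2}
$$

Substitute $z=X-y_u$ and take expectations. By (3.2),

$$
\frac{E_u\,f(s+X-y_u)}{f(s)}\ \ge\ e^{-\Lambda_u^*(y_u)}-\frac a{2b}\,E_u\big(\|X-y_u\|^2e^{a\|X-y_u\|}\big).
$$

The right side does not depend on $s$. By (3.3) it tends to $e^{-\Lambda_u^*(y_u)}>e^{-c}$ as $b\to\infty$. Since $\mathcal U$ is finite, we may fix $b$ so that (5.1) holds.

Now let $M_n=\sum_{k=1}^n(X_k-y_{u_k})$, with $M_0=0$. By (2.1) and (5.1), every policy satisfies $E^\pi f(M_k)\ge e^{-c}E^\pi f(M_{k-1})$. Since $f(0)=e^{-ab}$,

$$
E^\pi f(M_n)\ge e^{-ab-nc}.\tag{5.3}
$$

If $\|M_n\|<n\delta$, then $\overline X_n=n^{-1}\sum_{k=1}^n(y_{u_k}+M_n/n)$ is an average of points of $\Gamma$, and so belongs to $\Gamma$. Hence $f(M_n)\le e^{-an\delta}=e^{-2nc}$ on the event $\{\overline X_n\notin\Gamma\}$. As $f\le1$ everywhere, (5.3) gives

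$$
\mathbb{P}^\pi\{\overline X_n\in\Gamma\}\ge e^{-ab-nc}-e^{-2nc}\qquad\text{for all }n,\pi.\tag{5.4}
$$

Here $c>0$, and $a,b$ depend on neither $n$ nor $\pi$. The lower limit in the theorem is therefore at least $-c$. Let $c$ decrease to $J$. $\square$

**Remarks:**

1. The two parameters of $f$ have separate tasks. The slope $a$ makes $f(M_n)$ negligible outside the event of interest. The width $b$, chosen afterwards, makes the curvature of $\log f$ small. No maximizer in the definition of $\Lambda_u^*(y_u)$ is sought, since (3.2) holds for whichever $\lambda$ the current position produces. This is why degenerate laws and boundary points of $\{\Lambda_u^*<\infty\}$ need no separate treatment.

2. The sum $M_n$, and the implication from $\|M_n\|<n\delta$ to $\overline X_n\in\Gamma$, come from equation (5.16) of [7].

3. Theorem 5.1 remains true without Assumption A. Inequalities (3.1) and (3.2) still hold, with $0\cdot\infty=0$, so only the choice of $b$ needs another justification. Use just the first inequality in (5.2). On the compact ball $\|\lambda\|\le a$, the functions
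$$
\lambda\mapsto E_u\exp\big(\langle\lambda,X-y_u\rangle-a\|X-y_u\|^2/(2b)\big)
$$
are continuous, by bounded convergence. As $b\uparrow\infty$ they increase to $E_ue^{\langle\lambda,X-y_u\rangle}>e^{-c}$. The relatively open sets on which they exceed $e^{-c}$ thus increase and cover the ball, so one of them is the whole ball. Taking the largest of the resulting values of $b$ over $u\in\mathcal U$ gives (5.1).

The bound of [7] for general sets follows, as it does there, by passing to balls.

**Corollary 5.1** *For every Borel set $\Gamma\subset\mathbb{R}^d$,*

$$
\liminf_{n\to\infty}\,\inf_{\pi\in\Pi}\frac1n\log\mathbb{P}^\pi\{\overline X_n\in\Gamma\}
\ge-\inf_{x\in\Gamma^o}\max_{u\in\mathcal U}\Lambda_u^*(x).
$$

**Proof:** Given $x\in\Gamma^o$, apply Theorem 5.1 to an open ball about $x$ inside $\Gamma$. The left side is then at least $-\max_u\Lambda_u^*(x)$. Take the supremum over $x$. $\square$

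## 6 Concluding Remarks

Applied to the single source $P_q$, Theorem 4.1 and Corollary 5.1 are the two halves of Cramér's theorem in $\mathbb{R}^d$. They show that stationary policies match the bounds of Theorems 4.1 and 5.1, up to the usual distinction between $\Gamma^o$ and $\overline\Gamma$. The sharpness of the two theorems therefore needs no outside result either.

The auxiliary scalar estimate of [7] (Proposition 4.1 there) is no longer needed for the main result, and we have not reproved it. We have also left aside the applications to hypothesis testing and the question, raised in [7], of the exact maximal decay rate for non-convex sets.

## References

[1] Blessing, J. and Kupper, M. (2022). "Nonlinear semigroups and limit theorems for convex expectations," arXiv:2210.14096.

[2] Cerf, R. and Petit, P. (2011). "A short proof of Cramér's theorem in $\mathbb{R}$," *Amer. Math. Monthly* **118**, pp. 925–931.

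[3] Chen, Z., Feng, S. and Zhang, G. (2022). "Strategy-driven limit theorems associated bandit problems," arXiv:2204.04442.

[4] de Acosta, A. (1985). "Upper bounds for large deviations of dependent random vectors," *Z. Wahrsch. verw. Gebiete* **69**, pp. 551–565.

[5] Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications,* 2nd ed., Springer, New York.

[6] Feng, J. and Kurtz, T.G. (2006). *Large Deviations for Stochastic Processes,* American Mathematical Society, Providence, RI.

[7] Shimkin, N. (1993). "Extremal large deviations in controlled i.i.d. processes with applications to hypothesis testing," *Adv. Appl. Prob.* **25**, pp. 875–894. Numbered references are to the preprint of January 1993.

[8] Wald, A. (1944). "On cumulative sums of random variables," *Ann. Math. Statist.* **15**, pp. 283–296.

[9] Wang, P.-A., Tzeng, R.-C. and Proutiere, A. (2023). "Best arm identification with fixed budget: a large deviation perspective," *Advances in Neural Information Processing Systems* **36**; arXiv:2312.12137.
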